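# Multiplicatively Biased Competitive Learning Can Be Constant-Factor Optimal for Every Bounded Source, at a Polylogarithmic Cost in Neurons

Claude

*Autonomous unpublished manuscript*

***Abstract*—The multiplicatively biased competitive learning (MBCL) model is known to keep all of its neurons winning, but this does not make its codebook good. We give instances whose distortion is guaranteed from arbitrary initial weights. When the winner learns, it takes a Grossberg step of constant rate $\alpha\in(0,1]$ and its bias is multiplied by a constant. Inputs and initial weights lie in a set of diameter $\Delta$, distances below a resolution $\delta$ count as $\delta$, and $J=O(1+\alpha^{-1}\log(\Delta/\delta))$. We compare with the best codebook of size $k$.**

**For independent samples from any distribution, $O(kJ^3)$ neurons attain, with probability one, a long-run average distortion within a constant factor of this optimum. Here learning is triggered at random, with the help of a second sample. The factor depends only on $\alpha$ and the distortion exponent. For an arbitrary fixed input sequence, $O(kJ^2)$ neurons and a simpler trigger give a factor $O(J)$ in expectation on every time interval, up to an additive term. For squared error and sources with independent bounded components, no trigger is needed: $O(kJ^2)$ neurons give a factor $16/\alpha^2$ with high probability, again up to an additive term. In contrast, the frequency sensitive and distortion sensitive models can lose a factor polynomial in the number of neurons, whatever their learning rates.**

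***Index Terms*—Approximation guarantee, multiplicatively biased competitive learning, neuron underutilization, vector quantization.**

## I. Introduction

A competitive learning (CL) model keeps $N$ weight vectors $\mathbf w_1,\dots,\mathbf w_N$. For each input $\mathbf x$ it selects a winner and moves it by Grossberg's rule [2],

$$\triangle\mathbf w=\alpha(\mathbf x-\mathbf w). \tag{1}$$

In simple competitive learning (SCL) the nearest neuron wins, and a badly placed neuron may never be used [3]. In the MBCL model the winner minimizes the product of its distortion and a bias factor, which grows as the neuron wins. Frequency sensitive competitive learning (FSCL) [4] and distortion sensitive competitive learning (DSCL) [5] are examples.

Choy and Siu [1] proved that, for a class of such models and inputs with a Lipschitz density of bounded support, every neuron wins infinitely often. Their motive was that this is necessary for good quantizer design. They hoped that instances of the MBCL could be found which perform optimally and do not depend on a good start.

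This paper proves an approximate form of that statement for every bounded source. The guarantee holds in any dimension and any norm. It needs no density, no separation between clusters and no seeding. The initial weights may all coincide, and (1) is the only way in which a weight ever changes. The price is a constant factor in distortion and a polylogarithmic factor in the number of neurons. To our knowledge, no comparable guarantee is known for a CL model with a learning rate below one.

Two changes to the existing instances make this possible. The bias grows geometrically, but so slowly that a step toward an input still improves the winner's score there. In addition, a gate decides at which steps the winner learns. We call the resulting class *geometrically biased competitive learning* (GBCL).

Section II states the problem, shows that avoiding underutilization does not solve it, and reviews earlier work. Section III defines the GBCL and proves three theorems about it. Section IV concludes.

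## II. The Suboptimality Problem

### A. Definition

Let $\|\cdot\|$ be a norm on $\Re^K$. Inputs and initial weights lie in a compact convex set $\mathcal X$ of diameter at most $\Delta$. Fix an exponent $r>0$ and a resolution $0<\delta\le\Delta$, and put

$$\rho(\mathbf x,\mathbf w)=\max\{\|\mathbf x-\mathbf w\|,\delta\},\qquad d(\mathbf x,\mathbf w)=\rho(\mathbf x,\mathbf w)^r. \tag{2}$$

Note that $\rho(\mathbf x,\mathbf z)\le\rho(\mathbf x,\mathbf y)+\|\mathbf y-\mathbf z\|$. For a finite set $C$, we write $\rho(\mathbf x,C)$ and $d(\mathbf x,C)$ for the minima over $C$.

*Definition 1:* A *source* is a probability measure $\mu$ on $\mathcal X$. Its optimal distortion with $k$ codevectors is

$$D_k=\min_{C\subset\Re^K,\ 1\le|C|\le k}\int d(\mathbf x,C)\,d\mu(\mathbf x). \tag{3}$$

□

The floor $\delta$ raises the usual optimal distortion by at most $\delta^r$. It will enter the number of neurons only through $\log(\Delta/\delta)$.

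At each step we charge a model the distortion between the input and its winner, before the winner moves. This is at least the error of nearest-neighbor encoding with the current weights. Our upper bounds therefore also hold for that error.

### B. Limits of Avoiding Underutilization

Full use of a codebook does not imply optimal distortion (see, e.g., [6]). For the existing instances the loss can be large and permanent. The following is proved in Appendix B.

*Proposition 1:* Let $K=1$, $\beta\ge0$ and $N\ge2$. Let the winner minimize $b_i^\beta|x-w_i|^r$, where $b_i(0)=1$, and let its $b_i$ increase by $1$ (FSCL) or by $|x-w_i|^r$ (DSCL). Allow any learning rates in $[0,1]$, possibly depending on the inputs seen so far. Then there is an $L\ge2$, bounded by a polynomial in $N$ for fixed $r$ and $\beta$, with the following property.

Let the inputs be independent and uniform on $[0,1]\cup[L+1,L+2]$. Start one weight in the first interval and the others in the second. With probability at least $1/2$, the mean nearest-neighbor distortion of the codebook is at least $2^{-r-1}/(r+1)$ at all times. □

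For this source, $N$ evenly spaced codevectors give distortion $O(N^{-r})$. The case $\beta=0$ is the SCL.

### C. Approaches to the Problem

*1) Incremental Models:* The conscience rule [7], the FSCL, the DSCL, distortion equalized learning [8] and minimax partial distortion learning [9] balance either winning frequencies or partial distortions. Balancing the latter is motivated by Gersho's equidistortion principle [10]. The equilibrium codeword density of the one-dimensional FSCL was derived in [11].

For the SCL, Bouton and Pagès [12] proved ergodicity at a constant learning rate under convexity assumptions. So *et al.* [13] proved convergence of online $k$-means to stationary points. Tang and Monteleoni [14] obtained convergence to an optimum for clusterable data with suitable seeding. None of these results bounds the ratio to the optimum for a general source and a general start.

*2) Seeding Algorithms:* General guarantees are known when an algorithm may create a codevector at an input. Meyerson's algorithm [15] and $k$-means++ [16] do so with probability proportional to the current error. Constant factors are attainable with $O(k)$ codevectors offline [17] and on randomly ordered streams [18]. On arbitrary streams of length $T$, Bhattacharjee *et al.* [19] obtain a constant factor, up to an unavoidable additive term, with $O(k\log^6T)$ codevectors. These factors are generally better than ours. They do not apply to a neuron that must travel by steps (1) and win a competition for each step.

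*3) Ideas Used Here:* Our gates adapt the sampling of [15] and [16]. A bias increment proportional to the current bias occurs, in normalized form, in [8]. Exponential penalties are standard in online load balancing [20]. Lemma 3 is a version of the radius construction of Mettu and Plaxton [21] and Bădoiu *et al.* [22]. The last step in the proof of Theorem 3 is the blowing-up argument of information theory [23]. The new ingredient is Lemma 2.

## III. Theorems and Proofs

### A. Preliminaries

Fix $\alpha\in(0,1]$ and put

$$\varepsilon=\frac\alpha4,\qquad\lambda=1+\varepsilon,\qquad J=\left\lfloor\log_\lambda\frac\Delta\delta\right\rfloor+1. \tag{4}$$

Thus $\lambda^J>\Delta/\delta$ and $1\le J\le1+5\alpha^{-1}\ln(\Delta/\delta)$.

*Definition 2 (GBCL):* Neuron $i$ has a weight $\mathbf w_i$ and a bias factor $b_i=\lambda^{rn_i}$, where $n_i$ is an integer counter. Initially all counters are zero and the weights are arbitrary points of $\mathcal X$. At step $t=0,1,\dots$, the winner is

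$$\eta(t)=\arg\min_i\{b_i\,d(\mathbf x(t),\mathbf w_i)\}=\arg\min_i\{\lambda^{n_i}\rho(\mathbf x(t),\mathbf w_i)\}, \tag{5}$$

with ties broken by index. Its distance is denoted by $\ell(t)=\rho(\mathbf x(t),\mathbf w_{\eta(t)})$. A *gate* $g(t)\in\{0,1\}$ is then set, and only the winner is updated:

$$\triangle\mathbf w_{\eta(t)}=\alpha g(t)\big(\mathbf x(t)-\mathbf w_{\eta(t)}\big),\qquad\triangle n_{\eta(t)}=g(t). \tag{6}$$

A step with $g(t)=1$ is called a *learning step*. □

The weights remain in $\mathcal X$, so $\delta\le\ell(t)\le\Delta$. The distortion charged at step $t$ is $\ell(t)^r$. Random gates use fresh randomness, independent of the inputs.

The competition (5) is that of the MBCL. However, the bias increment $(\lambda^r-1)b_i$ is unbounded, so the GBCL lies outside the subclass treated in [1, Theorem 1].

*Definition 3:* Step $t$ is *aimed* at a point $\mathbf c$ if $\rho(\mathbf x(t),\mathbf c)\le\varepsilon\ell(t)$. Given a finite set $C$, a step is *unaimed* if it is aimed at no point of $C$. □

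The set $C$ is used only in the analysis. At an unaimed step the model is already doing about as well as $C$, since $\ell(t)<\rho(\mathbf x(t),C)/\varepsilon$.

### B. The Theorems

Each theorem holds for all initial weights in $\mathcal X$. The model does not know $k$.

*Theorem 1 (every source):* Suppose that the following conditions hold.

1) The inputs $\mathbf x(t)$ and auxiliary samples $\mathbf x'(t)$, $t\ge0$, are all independent, with an arbitrary common distribution $\mu$ on $\mathcal X$.

2) If $\rho(\mathbf x(t),\mathbf x'(t))\le\alpha\ell(t)/16$, then $g(t)=1$ with probability $(\ell(t)/\Delta)^{2r}$. Otherwise $g(t)=0$.

3) $N\ge20kJ^3$.

Then, with probability one,

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\ell(t)^r\le10\left(\frac{32}\alpha\right)^rD_k. \tag{7}$$

Moreover, for every $T\ge1$,

$$\frac1T\sum_{t<T}E\,\ell(t)^r\le10\left(\frac{32}\alpha\right)^rD_k+\frac{2kNJ\Delta^{2r}}{TD_k}. \tag{8}$$

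□

*Theorem 2 (every sequence):* Suppose that the following conditions hold.

1) The inputs form an arbitrary sequence in $\mathcal X$, fixed in advance.

2) $g(t)=1$ with probability $(\ell(t)/\Delta)^r$.

3) $N\ge4kJ^2$.

Then, for every finite time interval $I$,

$$E\sum_{t\in I}\ell(t)^r\le4J\left(\frac4\alpha\right)^r\min_{|C|\le k}\sum_{t\in I}d(\mathbf x(t),C)+2NJ\Delta^r. \tag{9}$$

Moreover, with probability one, each neuron's share of the cumulative distortion tends to $1/N$. In particular, every neuron wins infinitely often. □

*Theorem 3 (no gate):* Suppose that the following conditions hold.

1) $\mathcal X=[0,1]^K$, the norm is Euclidean, $r=2$ and $\Delta=\sqrt K$.

2) The inputs are independent samples from a source $\mu$ whose $K$ components are independent.

3) $g(t)=1$ for all $t$, and $N\ge4kJ^2$.

Then, after any given number $T\ge2NJ$ of steps, with probability at least $1-2^{-N/2}$,

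$$\int\min_i\|\mathbf y-\mathbf w_i\|^2\,d\mu(\mathbf y)\le\frac{16}{\alpha^2}\left(D_k+\sqrt{\tfrac12K\ln(64J)}\right). \tag{10}$$

□

### C. The Proofs

We first describe the idea. Suppose that a neuron has just moved toward an input near a distant point $\mathbf c$. Its distance has fallen by more than its bias has risen. Until it moves again, it prevents any neuron with the same former bias and a similar distance from winning near $\mathbf c$. So only a few neurons can have made their latest move toward $\mathbf c$.

On the other hand, the geometric bias forces all $N$ neurons to move regularly. If $N$ is large compared with $|C|$, many learning steps must therefore be unaimed. The gate converts this count into a bound on distortion.

Lemmas 1 and 2 are deterministic. They hold for all inputs and all values of the gate.

*Lemma 1:* Any two counters differ by at most $J$ at all times. Every neuron learns at least once in any $2NJ$ consecutive learning steps.

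*Proof:* Let $i$ win and let $j$ have the smallest counter. By (5), $\lambda^{n_i}\delta\le\lambda^{n_j}\Delta$. Hence $n_i-n_j\le J-1$ before the update, and the first claim follows by induction.

While some neuron $j$ does not learn, every other counter stays in $[n_j-J,\,n_j+J]$. This allows at most $2J(N-1)$ learning steps. □

*Lemma 2:* At any time, and for any point $\mathbf c$, at most $J(J+1)$ neurons have their latest learning step aimed at $\mathbf c$.

*Proof:* For each such neuron $i$, let $\mathbf x_i$ and $\ell_i$ be the input and the winner's distance at that step. Label the neuron by the pair

$$\big(n_i,\ \lfloor\log_\lambda(\ell_i/\delta)\rfloor\big),$$

where $n_i$ is its current counter. The first entry takes at most $J+1$ values by Lemma 1, and the second takes at most $J$ values. It suffices to show that the labels are distinct.

Suppose that $i$ and $j$ have the same label, with common counter $n$, and that $i$ learned later. Then $\ell_j\le\lambda\ell_i$. When $i$ won $\mathbf x_i$, its counter was $n-1$, so its score in the second form of (5) was $\lambda^{n-1}\ell_i$. At that moment $j$ already had its current counter $n$ and its current weight $\mathbf w_j$.

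By (6), $\|\mathbf x_j-\mathbf w_j\|\le(1-4\varepsilon)\ell_j$. Since both steps were aimed at $\mathbf c$,

$$\begin{aligned}\rho(\mathbf x_i,\mathbf w_j)&\le\rho(\mathbf x_i,\mathbf c)+\|\mathbf c-\mathbf x_j\|+\|\mathbf x_j-\mathbf w_j\|\\&\le\varepsilon\ell_i+(1-3\varepsilon)\ell_j\le\lambda(1-2\varepsilon)\ell_i.\end{aligned} \tag{11}$$

Now $\lambda^2(1-2\varepsilon)=1-3\varepsilon^2-2\varepsilon^3<1$. Therefore

$$\lambda^n\rho(\mathbf x_i,\mathbf w_j)<\lambda^{n-1}\ell_i,$$

which contradicts the fact that $i$ won. □

Let $C$ satisfy $N\ge4|C|J^2$, and consider a block of $2NJ$ consecutive learning steps. By Lemma 1, at the end of the block the latest learning step of every neuron lies in the block. By Lemma 2, at most $|C|J(J+1)\le N/2$ of these $N$ steps are aimed at points of $C$. Hence

$$\text{at least }N/2\text{ of these latest steps are unaimed.} \tag{12}$$

Suppose that a time interval contains $S$ learning steps, of which $U$ are unaimed. Dividing them into blocks gives $U\ge\lfloor S/(2NJ)\rfloor N/2$, so

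$$S\le4JU+2NJ. \tag{13}$$

For Theorem 1 we must cancel the factor $4J$ in (13). We do so by choosing a larger set $C$, for which unaimed steps seldom open the gate. Let $B(\mathbf x,s)=\{\mathbf y:\rho(\mathbf x,\mathbf y)\le s\}$, which is empty for $s<\delta$. For $f>0$, define

$$s_f(\mathbf x)=\min\{s>0:\ s^r\mu(B(\mathbf x,s))\ge f\}. \tag{14}$$

The minimum exists because $s^r\mu(B(\mathbf x,s))$ is nondecreasing, right-continuous and unbounded in $s$. The next lemma is proved in Appendix A.

*Lemma 3:* For every $f>0$ and $k\ge1$:

1) $\int s_f^r\,d\mu\le3\cdot2^rD_k+2kf$;

2) there is a set $C$ with $|C|\le k+D_k/f$ such that $\rho(\mathbf x,C)\le4s_f(\mathbf x)$ for all $\mathbf x\in\mathcal X$. □

*Proof of Theorem 1:* Put $F=D_k/k$ and $f=F/(4J)$. Both are positive, since $D_k\ge\delta^r$. Take $C$ from Lemma 3 for this $f$. Then $|C|\le k+4Jk\le5Jk$, so (13) applies by Condition 3).

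Write $\sigma(t)=\alpha\ell(t)/16$ and $Z=(\alpha\Delta/16)^{2r}$. Let $\pi(t)$ be the probability that $g(t)=1$, given the past and $\mathbf x(t)$. Omitting the argument $t$, Condition 2) gives

$$Z\pi=\sigma^r\cdot\sigma^r\mu(B(\mathbf x,\sigma)). \tag{15}$$

If $\sigma\ge s_F(\mathbf x)$, then $\sigma^r\mu(B(\mathbf x,\sigma))\ge F$. Hence, at every step,

$$\sigma^r\le s_F(\mathbf x)^r+Z\pi/F. \tag{16}$$

At an unaimed step, $4\sigma=\varepsilon\ell<\rho(\mathbf x,C)\le4s_f(\mathbf x)$. Thus $\sigma<s_f(\mathbf x)\le s_F(\mathbf x)$, and (14) and (15) give

$$Z\pi\le f\,s_F(\mathbf x)^r\qquad\text{at unaimed steps.} \tag{17}$$

Let $u(t)$ be the indicator that step $t$ is unaimed. It is determined by the past and $\mathbf x(t)$. Applied to the first $T$ steps, (13) reads

$$\sum_{t<T}\pi(t)\le4J\sum_{t<T}u(t)\pi(t)+2NJ+Y_T, \tag{18}$$

where

$$Y_T=\sum_{t<T}\big(4Ju(t)-1\big)\big(g(t)-\pi(t)\big).$$

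This is a martingale with bounded increments. Therefore $EY_T=0$, and $Y_T/T\to0$ with probability one. Combining (16)–(18) and using $4Jf=F$, we obtain

$$\sum_{t<T}\sigma(t)^r\le2\sum_{t<T}s_F(\mathbf x(t))^r+\frac ZF\,(2NJ+Y_T). \tag{19}$$

By Lemma 3,

$$\int s_F^r\,d\mu\le(3\cdot2^r+2)D_k\le5\cdot2^rD_k.$$

Multiply (19) by $(16/\alpha)^r/T$. The strong law of large numbers gives (7). Taking expectations and using $(16/\alpha)^rZ\le\Delta^{2r}$ gives (8). □

*Proof of Theorem 2:* Fix $C$ with $|C|\le k$, and let $S$ and $U$ refer to the interval $I$. By Condition 2),

$$\Delta^r\,ES=E\sum_{t\in I}\ell(t)^r.$$

At an unaimed step, $\ell(t)^r\le\varepsilon^{-r}d(\mathbf x(t),C)$. Hence

$$\Delta^r\,EU\le\varepsilon^{-r}\sum_{t\in I}d(\mathbf x(t),C).$$

Taking expectations in (13) and minimizing over $C$ proves (9).

Let $A_i(T)$ be the distortion charged to neuron $i$ in the first $T$ steps. Then $\Delta^rn_i(T)-A_i(T)$ is a martingale with bounded increments, so it is $o(T)$ with probability one. By Lemma 1, $A_i(T)-A_j(T)=o(T)$ for all $i$ and $j$. Since $\sum_iA_i(T)\ge\delta^rT$, every share tends to $1/N$. □

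*Proof of Theorem 3:* We use McDiarmid's inequality [24]. If a function $h$ of $K$ independent variables changes by at most $1$ when any one variable is changed, then each of the events $h\ge Eh+v$ and $h\le Eh-v$ has probability at most $\exp(-2v^2/K)$.

For a finite set $W\subset[0,1]^K$, the function $h_W(\mathbf y)=\min_{\mathbf w\in W}\|\mathbf y-\mathbf w\|^2$ has this property. Put

$$p=\frac1{64J},\qquad v=\sqrt{\tfrac12K\ln(64J)},\qquad R=\sqrt{D_k+v}. \tag{20}$$

Then $\exp(-2v^2/K)=p$ and $R\ge\delta$.

Let $C$ attain $D_k$. By projection we may assume that $C\subset[0,1]^K$. Since $\int h_C\,d\mu\le D_k$, the set $O=\{\mathbf y:h_C(\mathbf y)>R^2\}$ has $\mu(O)\le p$. For $A\subseteq C$, let $V_A$ be the set of points within distance $R$ of $A$.

Consider the last $2NJ$ of the $T$ inputs. For a fixed $A$ with $\mu(V_A)\le p$, the number of them in $V_A\cup O$ is binomial with mean at most $N/16$. By the Chernoff bound, it reaches $N/2$ with probability at most $(e/8)^{N/2}$. There are at most $2^k\le2^{N/4}$ sets $A$, and $e\sqrt2/8<1/2$. So, with probability at least $1-2^{-N/2}$, the following holds for all $A\subseteq C$:

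$$V_A\cup O\text{ contains at least }N/2\text{ of these inputs}\ \Longrightarrow\ \mu(V_A)>p. \tag{21}$$

Assume (21). By (12), at least $N/2$ of these inputs belong to unaimed latest steps. Let $A$ consist of the points of $C$ within distance $R$ of at least one such input. Every such input lies in $V_A\cup O$, so $\mu(V_A)>p$.

Take $\mathbf c\in A$ and a corresponding input $\mathbf x$. Its step was unaimed, so its winner's distance was less than $\rho(\mathbf x,\mathbf c)/\varepsilon\le4R/\alpha$. That winner has not moved since, and it lies within $(1-\alpha)4R/\alpha$ of $\mathbf x$. Hence every point of $V_A$ is within

$$2R+(1-\alpha)\frac{4R}\alpha=\left(\frac4\alpha-2\right)R$$

of the current set $W$ of weights. As $\mu(V_A)>p$, the lower-tail bound for $h_W$ forces

$$\int h_W\,d\mu\le\left(\frac4\alpha-2\right)^2R^2+v\le\frac{16}{\alpha^2}R^2.$$

This is (10). □

### D. Discussions

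*Complexity.* A step computes $N$ distances, plus one more in Theorem 1, and changes at most one weight and one counter. Only differences of counters affect (5). By Lemma 1 these never exceed $J$, so normalized biases remain bounded during prolonged learning.

*Rate and resolution.* The extra neurons in Theorem 1 cost $\log_2(20J^3)$ bits per vector, in any dimension. Consider a fixed source with a density on $\mathcal X\subset\Re^K$. By Zador's theorem [25], its optimal $k$-level distortion without the floor is asymptotic to a positive multiple of $k^{-r/K}$. Taking $\delta=\Delta/N$, we find that the right side of (7) is within a factor $O((\log N)^{3r/K})$ of the optimum with the same number $N$ of codevectors.

For the source of Proposition 1, take $\delta=1/N$. Then $J=O(\log N)$, and (7) is $O((N^{-1}\log^3N)^r)$. On the same source and from the same start, the FSCL and DSCL stay above a constant with probability at least $1/2$.

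*High dimension.* The model of Theorem 3 is simply an FSCL with an exponential fairness function and a floored distance. Let the components be identically distributed, with distortion-rate function $D(\cdot)$. Take $N=\lceil2^{KR_0}\rceil$ for some $R_0>0$, and $\delta=1$. Then $J=O(\log K)$, so $k=\lfloor N/(4J^2)\rfloor$ also has asymptotic rate $R_0$. The source coding theorem [26] gives $D_k/K\to D(R_0)$.

After $O(N\log K)$ steps, the distortion per component is therefore at most $16\alpha^{-2}D(R_0)+o(1)$, with probability tending to one. The component distribution may be discrete or multimodal.

*Tracking.* The definition of underutilization in [1] was chosen with time-varying inputs in mind. In (9) the comparison codebook is selected separately for each interval. The model of Theorem 2 thus competes with any piecewise constant sequence of codebooks, at an additive cost of $2NJ\Delta^r$ per piece, without being told when the changes occur.

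*Limitations.* We have not proved convergence to an optimal codebook. The weights may keep moving, and Theorems 1 and 2 concern sums over time. The constants are large, and they worsen as $\alpha$ decreases. We do not know whether $O(k)$ neurons suffice, or whether the gate can be dropped for independent samples from a general source.

## IV. Conclusions

Keeping every neuron active does not prevent the FSCL and DSCL from losing a polynomial factor in distortion. A geometrically growing bias does more: it makes every neuron learn regularly, while allowing only a few neurons to be on their way to the same place. With a suitable gate and a polylogarithmic factor of extra neurons, these two facts give a constant-factor guarantee on average distortion for independent samples from every bounded source. The guarantee holds from all initial weights in the input domain and uses only winner-only updates of the form (1).

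## Appendix A
## Proof of Lemma 3

Let $C_0$ attain $D_k$.

*Part 1):* Partition $\mathcal X$ by nearest point of $C_0$. Consider the cell of $\mathbf c\in C_0$, with mass $m>0$, and let $H$ be its contribution to $D_k$. Put $R=(2H/m)^{1/r}$. By Markov's inequality, $\mu(B(\mathbf c,R))\ge m/2$. For $\mathbf x$ in the cell, this ball is contained in $B(\mathbf x,\rho(\mathbf x,\mathbf c)+R)$. Hence

$$s_f(\mathbf x)\le\max\{\rho(\mathbf x,\mathbf c)+R,\ (2f/m)^{1/r}\},$$

and so

$$s_f(\mathbf x)^r\le2^r\left(d(\mathbf x,\mathbf c)+\frac{2H}m\right)+\frac{2f}m. \tag{22}$$

The integral of the right side over the cell is $3\cdot2^rH+2f$. Summing over the cells proves the claim.

*Part 2):* We have $s_f\ge\delta$. Also, $s_f$ is $1$-Lipschitz, because $B(\mathbf x,s)\subseteq B(\mathbf y,s+\|\mathbf x-\mathbf y\|)$. Choose points successively, letting $\mathbf c_j$ minimize $s_f$ on the compact set

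$$\{\mathbf x\in\mathcal X:\ \|\mathbf x-\mathbf c_i\|\ge4s_f(\mathbf x)\ \text{for all }i<j\}, \tag{23}$$

and stop when this set is empty.

These sets are nested, so the radii $s_j=s_f(\mathbf c_j)$ are nondecreasing. For $i<j$ we have $\|\mathbf c_i-\mathbf c_j\|\ge4s_j\ge2s_i+2s_j$. The open norm balls with centers $\mathbf c_j$ and radii $2s_j$ are therefore disjoint.

At most $k$ of these balls meet $C_0$. For each of the others, every point of $B(\mathbf c_j,s_j)$ is at distance at least $s_j$ from $C_0$. That set thus contributes at least $s_j^r\mu(B(\mathbf c_j,s_j))\ge f$ to $D_k$. So the construction stops with a set $C$ of at most $k+D_k/f$ points.

When it stops, every $\mathbf x\in\mathcal X$ is within distance $4s_f(\mathbf x)$ of $C$. Since $s_f\ge\delta$, also $\rho(\mathbf x,C)\le4s_f(\mathbf x)$. □

## Appendix B
## Proof of Proposition 1

It suffices to show that, with probability at least $1/2$, no neuron ever wins an input from the other interval. On that event, $[0,1]$ always contains exactly one weight, and all other weights are at distance at least $2$ from this interval. The distortion is then at least

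$$\frac12\min_w\int_0^1|x-w|^r\,dx=\frac{2^{-r-1}}{r+1}.$$

For $\beta=0$ the event is certain with $L=2$. For $\beta>0$, put

$$a=\frac1{8N},\qquad Q=a^{-r/\beta},\qquad P=17NQa^{-r},\qquad L=2P^{\beta/r}. \tag{24}$$

Consider the auxiliary process in which an input is offered only to the neurons that started in its interval. There, weights stay in their intervals and bias increments are at most $1$. Hence $1\le b_i(t)\le t+1$.

Fix one interval. Call a step *good* if its input lies in that interval at distance at least $a$ from all of its neurons. Given the past, this has probability at least $(1-2Na)/2=3/8$. If $G(t)$ counts the good steps among the first $t$, then $2^{-G(t)}(16/13)^t$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, it stays below $4$ with probability at least $3/4$. On that event,

$$G(t)\ge t/4-2\qquad\text{for all }t. \tag{25}$$

Let $m(t)$ be the smallest bias in the interval, which is nondecreasing in $t$. The winner of a good step before time $t$ satisfies $b_i^\beta a^r\le m(t)^\beta$, that is, $b_i\le Qm(t)$. Each good win raises its bias by at least $a^r$. So each neuron has at most $1+Qa^{-r}m(t)\le2Qa^{-r}m(t)$ good wins before time $t$. With (25), this gives

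$$t+1\le4G(t)+9\le Pm(t). \tag{26}$$

With probability at least $1/2$, (26) holds for both intervals and all $t$. Then $b_i(t)\le Pb_j(t)$ for all $i$, $j$ and $t$. Let neuron $i$ belong to the interval of the input $x$, and let $j$ belong to the other. We have

$$b_j^\beta|x-w_j|^r\ge b_j^\beta L^r=2^r(Pb_j)^\beta>b_i^\beta\ge b_i^\beta|x-w_i|^r.$$

So the original process coincides with the auxiliary one at every step, as required. □

## References

[1] C. S.-T. Choy and W.-C. Siu, "A class of competitive learning models which avoids neuron underutilization problem," *IEEE Trans. Neural Networks*, vol. 9, pp. 1258–1269, 1998.

[2] S. Grossberg, "Adaptive pattern classification and universal recoding: I," *Biol. Cybern.*, vol. 23, pp. 121–134, 1976.

[3] D. E. Rumelhart and D. Zipser, "Feature discovery by competitive learning," *Cognitive Sci.*, vol. 9, pp. 75–112, 1985.

[4] S. C. Ahalt, A. K. Krishnamurthy, P. Chen, and D. E. Melton, "Competitive learning algorithms for vector quantization," *Neural Networks*, vol. 3, pp. 277–290, 1990.

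[5] C. S.-T. Choy and W.-C. Siu, "Distortion sensitive competitive learning for vector quantizer design," in *Proc. ICASSP*, 1997, pp. 3405–3408.

[6] X. Fang, W. Mou, Y. Yuan, D. Kong, and T. G. J. Rudner, "A unified rate-distortion perspective on vector, product, and scalar quantization," arXiv:2609.02107, 2026.

[7] D. DeSieno, "Adding a conscience to competitive learning," in *Proc. IEEE Int. Conf. Neural Networks*, 1988, vol. 1, pp. 117–124.

[8] D. Butler and J. Jiang, "Distortion equalized fuzzy competitive learning for image data vector quantization," in *Proc. ICASSP*, 1996, pp. 3390–3393.

[9] C. Zhu and L.-M. Po, "Minimax partial distortion competitive learning for optimal codebook design," *IEEE Trans. Image Processing*, vol. 7, no. 10, 1998.

[10] A. Gersho, "Asymptotically optimal block quantization," *IEEE Trans. Inform. Theory*, vol. 25, pp. 373–380, 1979.

[11] A. S. Galanopoulos and S. C. Ahalt, "Codeword distribution for frequency sensitive competitive learning with one-dimensional input data," *IEEE Trans. Neural Networks*, vol. 7, pp. 752–756, 1996.

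[12] C. Bouton and G. Pagès, "About the multidimensional competitive learning vector quantization algorithm with constant gain," *Ann. Appl. Probab.*, vol. 7, pp. 679–710, 1997.

[13] G. So, G. Mahajan, and S. Dasgupta, "Convergence of online k-means," in *Proc. AISTATS*, 2022.

[14] C. Tang and C. Monteleoni, "Convergence rate of stochastic k-means," in *Proc. AISTATS*, 2017.

[15] A. Meyerson, "Online facility location," in *Proc. FOCS*, 2001, pp. 426–431.

[16] D. Arthur and S. Vassilvitskii, "k-means++: The advantages of careful seeding," in *Proc. SODA*, 2007, pp. 1027–1035.

[17] A. Aggarwal, A. Deshpande, and R. Kannan, "Adaptive sampling for k-means clustering," in *Proc. APPROX*, 2009, pp. 15–28.

[18] H. Lang, "Online facility location on semi-random streams," arXiv:1711.09384, 2017.

[19] R. Bhattacharjee, S. Dasgupta, J. Imola, and M. Moshkovitz, "Online k-means clustering on arbitrary data streams," arXiv:2102.09101, 2021.

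[20] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *J. ACM*, vol. 44, pp. 486–504, 1997.

[21] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM J. Comput.*, vol. 32, pp. 816–832, 2003.

[22] M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler, "Facility location in sublinear time," in *Proc. ICALP*, 2005, pp. 866–877.

[23] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inform. Theory*, vol. 32, pp. 445–446, 1986.

[24] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge, U.K.: Cambridge Univ. Press, 1989, pp. 148–188.

[25] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Berlin: Springer, 2000.

[26] T. Berger, *Rate Distortion Theory*. Englewood Cliffs, NJ: Prentice-Hall, 1971.
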